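# On the Value of Secret Side Information in Strategic Communication

Claude

*Autonomous unpublished manuscript*

*Abstract*—In quadratic-Gaussian strategic communication over a noiseless channel, it is known not to matter whether the transmitter sees the receiver's jointly Gaussian side information. This paper asks what happens when the receiver designs its side information, subject to a budget of $R$ nats. For a scalar source and a transmitter with commitment, secrecy then changes the order of the receiver's distortion at both low and high rates. As $R\to0$, the best shared side information reduces the distortion by $R^{1+o(1)}$, whereas the best secret side information reduces it by $\Theta(\sqrt R)$. As $R\to\infty$, the least distortion is $\Theta(e^{-2R})$ with sharing and $e^{-4R+O(\log R)}$ with secrecy. The bounds allow arbitrary nonlinear and randomized transmitter strategies and do not depend on equilibrium selection.

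## I. INTRODUCTION

Suppose that a transmitter observes a Gaussian source $X$ and a bias $\theta$. It commits to an encoding rule in order to steer the receiver's estimate toward $X+\theta$, while the receiver wants to estimate $X$. Akyol, Langbort and Başar [1], [2] analyzed this Stackelberg game when the receiver has jointly Gaussian side information (SI) $W$. They asked whether the receiver should pass $W$ to the transmitter, and found that over a noiseless channel it makes no difference.

We ask the same question for a receiver that chooses what to measure. The receiver announces a sensor $p(w|x,\theta)$ with $I(X,\theta;W)\le R$, the transmitter commits to a strategy, and the receiver forms its Bayes estimate. Let $D_0$ be the receiver's distortion without SI, and let $D(R)$ be its distortion with the best sensor. For scalar $X,\theta$ and a noiseless channel, we prove the following bounds, up to constant factors.

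| | $D_0-D(R)$ as $R\to0$ | $D(R)$ as $R\to\infty$ |
|---|---|---|
| $W$ shared | between $R$ and $R\log(1/R)$ | $e^{-2R}$ |
| $W$ secret | $\sqrt R$ | between $e^{-4R}$ and $R^2e^{-4R}$ |

Thus a shared bit is asymptotically worth the usual 6 dB, and a secret bit is worth 12 dB. The extra accuracy comes from the transmitter, because the sensor makes it profitable to disclose more. The receiver makes no threats and no payments.

Several lines of work are related. Without SI, the game is an instance of Bayesian persuasion [3] with the product payoff of Rayo and Segal [4]. Our converses for shared SI use the description of its solutions by Kramkov and Xu [5]. Le Treust and Tomala [6] characterize the transmitter's cost for given finite-alphabet SI, and [7], [8] also take the receiver's private information as given. In [9], the receiver buys information at an entropy cost after hearing the message. In [10], a principal acquires data and decides what to publish before taking advice. The idea that secret randomization can discipline an agent appears in [11] and, closer to our setting, in Krähmer [12]. There the receiver secretly randomizes the information of a cheap-talk *sender* in order to cross-check its report. Here the transmitter is fully informed and has commitment. To our knowledge, the rate-constrained design problem and the exponents above are new.

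## II. PRELIMINARIES

### A. Notation

Logarithms are natural, $\|\cdot\|$ is the $L^2$ norm, and $\mathbb E\{\,\cdot\,;\mathcal A\}$ is the expectation restricted to an event $\mathcal A$. Messages and SI take values in arbitrary standard Borel spaces. The letters $c,C$ denote positive constants that depend only on the source covariance and may change from line to line.

### B. The Game and Known Results

As in [1], let
$$(X,\theta)\sim\mathcal N\left(0,\sigma_X^2\begin{bmatrix}1&\rho\\ \rho&r\end{bmatrix}\right),\qquad r>\rho^2,\qquad A=\sqrt{1+4(r+\rho)}.$$
The receiver observes the message $Y$ and the SI $W$, and outputs $\hat X=\mathbb E\{X|Y,W\}$. The costs of the transmitter and the receiver are
$$D_E=\mathbb E\{(X+\theta-\hat X)^2\},\qquad D_D=\mathbb E\{(X-\hat X)^2\}.$$
The sensor is common knowledge. Its output is *secret* if the transmitter chooses a kernel $p(y|x,\theta)$, and *shared* if the transmitter chooses $p(y|x,\theta,w)$.

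**Theorem 1** ([1, Theorems 1 and 6]). *Without SI, the equilibrium value of $D_D$ is $D_0=\sigma_X^2(A-1-2\rho)/(2A)$. If $(X,\theta,W)$ is jointly Gaussian, the secret and shared games have the same equilibrium costs.*

Let $Z=(X,X+2\theta)$, with law $\mu$ and density $f$. Put $\hat Z=\mathbb E\{Z|Y,W\}$, $\tilde Z=Z-\hat Z$ and $q(z)=z_1z_2$. By orthogonality,
$$D_E=\mathbb E\{\theta^2\}+J,\qquad J=\mathbb E\{q(\tilde Z)\}.$$
Hence the transmitter minimizes $J$.

A set $G\subset\mathbb R^2$ is monotone if $q(m-m')\ge0$ for all $m,m'\in G$. A maximal monotone set is a closed set. It is a continuous curve with nondecreasing coordinates, parametrized by $m_1+m_2\in\mathbb R$.

**Theorem 2** ([5, Theorem 2.2]). *Let $Z$ have any law on $\mathbb R^2$ with finite second moments. Among joint laws of $(Z,\hat Z)$ with $\mathbb E\{Z|\hat Z\}=\hat Z$, a minimizer of $\mathbb E\{q(Z-\hat Z)\}$ exists. For each minimizer there is a maximal monotone set $G$ such that, almost surely, $\hat Z\in G$ and $q(Z-\hat Z)=\min_{m\in G}q(Z-m)$.*

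**Canonical Coordinates:** Let $a=\sigma_X^2(A+1+2\rho)/2$ and $b=\sigma_X^2(A-1-2\rho)/2$. Both are positive, since $A^2-(1+2\rho)^2=4(r-\rho^2)$. Define $U,V$ by
$$\sqrt A\,Z_1=\sqrt a\,U+\sqrt b\,V,\qquad Z_2/\sqrt A=\sqrt a\,U-\sqrt b\,V.$$
Then $U,V$ are independent $\mathcal N(0,1)$ variables, $q(Z)=aU^2-bV^2$, and $D_0=b/A$. Let $K$ be the error covariance matrix of $(U,V)$ given $(Y,W)$. We have
$$L:=J+b=aK_{uu}+b(1-K_{vv}),\qquad AD_D=aK_{uu}+2\sqrt{ab}\,K_{uv}+bK_{vv},$$
and therefore
$$\big|A(D_D-D_0)-2\sqrt{ab}\,K_{uv}\big|\le L.\tag{1}$$

### C. The Sensor Design Problem

The *rate* of a sensor is $I(Z;W)$. Let $\mu_w$ be the law of $Z$ given $W=w$.

An equilibrium of the shared game is a strategy that minimizes the transmitter's cost under $\mu_w$ for almost every $w$. An equilibrium of the secret game is a minimizer of $L$ over the closure of the set of attainable matrices $K$. The latter definition covers all optimal strategies and all limits of nearly optimal ones.

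Following the superscripts in [1], let $D^{SI}(R)$ and $D^{RSI}(R)$ be the infima of $D_D$ over sensors of rate at most $R$ and their equilibria, in the secret and shared games respectively. Each achievability bound below holds at *every* equilibrium of the sensor exhibited.

**Lemma 1.** *In either game, every equilibrium for a sensor of rate at most $R$ satisfies $L\le b(1-e^{-2R})\le2bR$ and*
$$D_D\ge D_0\left(1-\sqrt{1-e^{-2R}}\right)^2.\tag{2}$$

*Proof.* The transmitter can send $Y=U$. Then $K_{uu}=0$ and $I(V;U,W)=I(V;W|U)\le R$, so the Gaussian rate-distortion bound gives $K_{vv}\ge e^{-2R}$. This proves the bound on $L$.

At equilibrium, put $x=\sqrt{K_{vv}}\le1$. The bound on $L$ reads $aK_{uu}\le b(x^2-e^{-2R})$. The triangle inequality gives $\sqrt{D_D/D_0}\ge x-\sqrt{x^2-e^{-2R}}$, and the right side is decreasing in $x$. □

## III. SHARED SIDE INFORMATION

We first show that, with sharing, the best sensor at high rates improves on a direct description of $X$ by at most a constant factor. The proof rests on an area estimate.

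**Lemma 2.** *Let $G$ be maximal monotone and let $\delta,k>0$. Let $\mathcal S(\delta,k)$ be the set of $z$ with $|z_2|\le k$ for which $\min_{m\in G}q(z-m)$ is attained at some $m$ with $|z_1-m_1|\le\delta$ and $|m_2|\le k$. Then $\mathcal S(\delta,k)$ has area at most $16\delta k$.*

*Proof.* The set is closed, and $G$ has zero area. For $z\notin G$ the minimum is negative, by maximality. Consider first the points whose minimizer is $m=(z_1+d,z_2-l)$ with $0<d\le\delta$ and $l>0$.

Let $\Lambda(x)$ be $\sup\{m'_2:m'\in G,\ m'_1\le x\}$, truncated to $[-k,k]$, where $\sup\emptyset=-\infty$. This function is nondecreasing, and $\Lambda(z_1)\le z_2-l$.

Follow $G$ upward from $m$ to the first point $m'$ with $m'_1=z_1+2\delta$ or $m'_2=z_2-l/2$. If $m'_2<z_2-l/2$, then $q(z-m')<-\delta l\le q(z-m)$, which is impossible. Hence $\Lambda(z_1+2\delta)\ge z_2-l/2$. The two inequalities for $\Lambda$ give
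$$0\le z_2-\Lambda(z_1)\le2\big(\Lambda(z_1+2\delta)-\Lambda(z_1)\big).$$
The integral of the right side over $z_1$ is at most $8\delta k$. The remaining points are handled by replacing $(z,G)$ with $(-z,-G)$. □

**Theorem 3.** *For all $R\ge0$, $\;ce^{-2R}\le D^{RSI}(R)\le\sigma_X^2e^{-2R}$.*

*Proof.* A Gaussian test channel for $X$ gives the upper bound, whatever the transmitter sends.

For the converse, fix an equilibrium and $\delta>\sqrt{D_D}$. Put
$$N_1=1+\lfloor|\tilde Z_1|/\delta\rfloor,\qquad N_2=1+\lfloor|Z_2|+|\hat Z_2|\rfloor,$$
so that $\mathbb E\{N_1\}\le2$ and $\mathbb E\{N_2\}\le C$. For almost every $w$, Theorem 2 applies under $\mu_w$. With the resulting $G$, define
$$t(z)=\sum_{j,k\ge1}(jk)^{-3}\,\mathbf 1\{z\in\mathcal S(j\delta,k)\}.$$
Since $f$ is bounded, Lemma 2 gives $\int t\,d\mu\le C\delta$. Given $W=w$, we have $t(Z)\ge(N_1N_2)^{-3}$ almost surely. The Donsker–Varadhan inequality yields
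$$D(\mu_w\|\mu)\ge-3\,\mathbb E\{\log(N_1N_2)|W=w\}-\log(C\delta).$$
This inequality no longer involves $G$. Averaging over $w$ and using Jensen's inequality, we get $R\ge\log(1/\delta)-C$. Now let $\delta\downarrow\sqrt{D_D}$. □

At low rates, Lemma 1 leaves room for $K_{uv}$ to be of order $\sqrt R$. Sharing rules this out.

**Theorem 4.** *For all sufficiently small $R>0$, $\;cR\le D_0-D^{RSI}(R)\le CR\log(1/R)$.*

*Proof.* Let $R_1$ satisfy $\sigma_X^2e^{-2R_1}=D_0/2$. With probability $R/R_1$, let $W$ be the output of the Gaussian test channel for $X$ of rate $R_1$, and otherwise let it be an erasure. This gives the lower bound.

For the upper bound, by (1) and Lemma 1, it suffices to show $|K_{uv}|\le CR\log(1/R)$. In this proof we use canonical coordinates: $z=(U,V)$, $z^\perp=(V,-U)$, and $\hat z=(\hat U,\hat V)$ is the receiver's conditional mean. Let $\zeta=-(a(U-\hat U),\,b\hat V)$. Then
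$$\mathbb E\{|\zeta|^2\}\le CL\le CR,\qquad\mathbb E\{z^\perp\cdot\zeta\}=-(a+b)K_{uv}.\tag{3}$$

Put $M=4\sqrt{\log(1/R)}$. Fix $w$ with $d=D(\mu_w\|\mu)<\infty$, and let $G$ be the set from Theorem 2, written in these coordinates. Define
$$\phi(u,v)=\max_{m\in G,\ |m|\le M}\Big[a\big(um_1-\tfrac12m_1^2\big)-b\big(vm_2-\tfrac12m_2^2\big)\Big],$$
with $\phi=0$ if there is no such $m$. This function is convex and $CM$-Lipschitz, so it is differentiable $\mu_w$-almost everywhere. Let $\psi=\phi-au^2/2$. When $|\hat z|\le M$, the point $\hat z$ attains the maximum, and hence $\nabla\psi(z)=\zeta$ almost surely on this event.

Let $F(z)=z^\perp\cdot\nabla\psi(z)\,\mathbf 1\{|z|\le M/2\}$. Then $|F|\le CM^2$. Also $\int F\,d\mu=0$, because $F$ is an angular derivative and $\mu$ is rotation invariant. If $|z|\le M/2$ and $|\hat z|>M$, then $|\zeta|\ge cM$. Consequently, on the event $|z|\le M/2$,
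$$|F-z^\perp\cdot\zeta|\le C|\zeta|^2,\qquad|F|\le CM|\zeta|.\tag{4}$$

Let $p$ and $p_0$ be the densities of $\mu_w$ and $\mu$, and let $s=\sqrt p-\sqrt{p_0}$. We have $p-p_0=2s\sqrt p-s^2$ and $\int s^2\le d$. By the Cauchy–Schwarz inequality,
$$\Big|\int F\,d\mu_w\Big|\le2\Big(d\int F^2d\mu_w\Big)^{1/2}+CM^2d.$$
Together with (4), this gives
$$\big|\mathbb E\{z^\perp\cdot\zeta;\ |z|\le M/2\mid W=w\}\big|\le CM^2\big(d+\mathbb E\{|\zeta|^2|W=w\}\big).$$
The right side averages to at most $CM^2R$. Finally,
$$\mathbb E\{|z|^2;|z|>M/2\}=(2+M^2/4)e^{-M^2/8}\le CR,$$
so by Cauchy–Schwarz the event $|z|>M/2$ contributes at most $CR$ to $|\mathbb E\{z^\perp\cdot\zeta\}|$. Now apply (3). □

## IV. SECRET SIDE INFORMATION AT LOW RATES

Without SI, the transmitter reveals $U$ and hides $V$. We use a weak sensor whose response oscillates in $U$ at a frequency of order $R^{-1/2}$. The transmitter can reduce what this sensor leaks about $V$ by tilting its message toward $X$. A tilt $t$ costs it order $t^2$ and saves it order $t\sqrt R$.

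**Theorem 5.** *For all sufficiently small $R>0$,*
$$c\sqrt R\le D_0-D^{SI}(R)\le2D_0\sqrt{2R}.$$
*The lower bound is achieved by a sensor with four outputs.*

*Proof.* The upper bound follows from (2). For the lower bound, let $R\le1/4$ and $\omega=\eta/\sqrt R$, where $\eta\in(0,1]$ will be fixed at the end. Until then, constants do not depend on $\eta$. Put
$$F_0+\mathrm iF_1=\exp\big(\mathrm i(\omega U+\tfrac\pi4\operatorname{sgn}V)\big),$$
and define $W=(W_1,W_2)\in\{0,1\}\times\{\pm1\}$ by
$$\mathbb P\big(W=(j,s)\mid Z\big)=\tfrac14\big(1+s\sqrt{2R}\,F_j\big).$$
The $\chi^2$-divergence of this distribution from the uniform one equals $R$, so $I(Z;W)\le R$.

**Effect of the sensor:** For any strategy, let $\xi=U-\mathbb E\{U|Y\}$ and $\bar V=\mathbb E\{V|Y\}$. Let $K^0$ be the error covariance given $Y$ alone, and let $\Delta=K^0-K$. The coin $W_1$ is independent of $(Z,Y)$, and regression on the binary variable $W_2$ is linear. Hence $W$ reduces the mean squared error of any linear combination $S$ of $U,V$ by exactly
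$$R\sum_{j=0}^1\mathbb E\left\{\frac{\operatorname{Cov}(S,F_j|Y)^2}{1-2R\,\mathbb E\{F_j|Y\}^2}\right\}.$$
Since $F_0^2+F_1^2=1$, it follows that $0\preceq\Delta\preceq2RK^0$ and
$$0\le\Delta_{vv}-R\|\Gamma\|^2\le4R^2,\qquad\Gamma=\mathbb E\big\{(V-\bar V)e^{\mathrm i(\omega\xi+\frac\pi4\operatorname{sgn}V)}\,\big|\,Y\big\}.$$
The transmitter's cost is
$$L=a(\|\xi\|^2-\Delta_{uu})+b\|\bar V\|^2+b\Delta_{vv}.\tag{5}$$

**A bound for all strategies:** Let $\gamma=\mathbb E|V|/\sqrt2$ and $\lambda=\sqrt2\,b\gamma R\omega=\sqrt2\,b\gamma\eta\sqrt R$. For real $x$,
$$\sqrt2\,V\sin(x+\tfrac\pi4\operatorname{sgn}V)=|V|\cos x+V\sin x\ge|V|+Vx-C|V||x|^{3/2}.$$
Since $\mathbb E\{V\xi\}=K^0_{uv}$, Hölder's inequality gives
$$\mathbb E\{\operatorname{Im}\Gamma\}\ge\gamma+\omega K^0_{uv}/\sqrt2-C(\omega\|\xi\|)^{3/2}-\|\bar V\|.$$
Using $|\Gamma|^2\ge2\gamma\operatorname{Im}\Gamma-\gamma^2$ in (5), we obtain
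$$L\ge bR\gamma^2+\lambda K^0_{uv}+\Big(\tfrac a2\|\xi\|^2-CR(\omega\|\xi\|)^{3/2}\Big)+\Big(b\|\bar V\|^2-CR\|\bar V\|\Big).$$
The first parenthesis is at least $-CR^4\omega^6=-C\eta^6R$, and the second is at least $-CR^2$. As $|K^0_{uv}-K_{uv}|\le2R$,
$$L\ge bR\gamma^2+\lambda K_{uv}-C(\eta^6R+R^{3/2}).\tag{6}$$
This inequality extends to the closure of the attainable set.

**A tilted strategy:** For $0<t\le\min(1/2,1/\omega)$, let
$$Y=\sqrt{1-t^2}\,U+tV,\qquad N=-tU+\sqrt{1-t^2}\,V.$$
Then $N$ is independent of $Y$, and $\xi=-tN$, $\bar V=tY$, $V-\bar V=\sqrt{1-t^2}\,N$. The signs of $V$ and $N$ differ only if $|N|\le2t|Y|$. Hence $\Gamma/\sqrt{1-t^2}$ is within $Ct^2Y^2$ of
$$\mathbb E\big\{Ne^{\mathrm i(-\omega tN+\frac\pi4\operatorname{sgn}N)}\big\}=\mathrm i\big(\gamma-\omega t/\sqrt2+O(\omega^2t^2)\big),$$
and both have modulus at most one. Since $R\omega^2\le1$, (5) gives
$$L\le bR\gamma^2-\lambda t+C_1t^2+CR^2$$
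for a constant $C_1$. The choice $t=\lambda/(2C_1)$ is admissible when $\eta$ is small.

An equilibrium costs the transmitter no more than this strategy does. By (6), it therefore satisfies
$$\lambda K_{uv}\le-\lambda^2/(4C_1)+C(\eta^6R+R^{3/2}).$$
Here $\lambda^2$ is a constant multiple of $\eta^2R$. Fixing $\eta$ small gives $K_{uv}\le-c\sqrt R$ for all small $R$. The theorem follows from (1) and $L\le2bR$. □

## V. SECRET SIDE INFORMATION AT HIGH RATES

We now show that the exponent in (2) is also achieved as $R\to\infty$. The sensor spends almost all of its rate on the bias $\theta$, which limits what the transmitter can gain. Occasionally it performs an *audit*, which localizes $X$ much more finely. The audits are most favorable to the transmitter when it reveals a combination $X+\alpha'\theta$ with very small $\alpha'$. They must also deter nonlinear strategies that exploit the audits and the measurement of $\theta$ at different scales.

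### A. The Sensor

Let $n$ be a large integer, let $\kappa\in(0,1]$, and put
$$p=1/\log n,\qquad\delta=\kappa p/n,\qquad\alpha=2\delta/n.$$
Constants do not depend on $n$, and they do not depend on $\kappa$ until it is fixed in the proof of Theorem 6. Define
$$\tau=\tfrac12(Z_2+Z_1/\alpha),\quad i=\lfloor\tau\rfloor,\quad S=\tau-i,\quad T=Z_2-S,\quad j=\lfloor T\rfloor.$$
Then
$$Z_1=\alpha(2i+S-T),\qquad Z_2=S+T,\qquad X=\tfrac{2\alpha}{1+\alpha}(\tau-\theta).\tag{7}$$
The pair $(i,j)$ partitions the plane into parallelograms $Q_{ij}$ of area $2\alpha$, which we call cells. We call $i$ the *column* and $g=\lfloor i/n\rfloor$ the *group*, and we put $h=\lfloor\alpha ng\rfloor$. The strategy $Y=\tau$ is the *reference strategy*.

Since $\alpha n\le1$, on $Q_{ij}$ we have $|Z_1-2h|\le|j|+5$ and $|Z_2-j|\le2$. So $1+|Z|^2$ and $1+h^2+j^2$ are within constant factors of each other. Set
$$\beta_g=\alpha e^{-C_2(1+h^2)},\qquad\gamma_j=e^{-C_3j^2}.$$
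Each value of $h$ is taken by at most $2/\alpha$ columns, so
$$\sum_{i,j}\beta_g\gamma_j(1+h^2+j^2)\le C.\tag{8}$$

**Audits:** An audit $o$ is a label with an associated pair of cells and a weight $w_o$. Let $j'=3$ if $j\le0$, and $j'=-3$ if $j>0$. There are two kinds of audit.

- For each $(i,j)$, a *balance audit* has cells $Q_{ij},Q_{ij'}$ and weight $p\beta_g\gamma_j$.
- For each pair $i<k$ in one group $g$ with $i\equiv k\pmod 8$, a *cross audit* has cells $Q_{i,-3},Q_{k,3}$ and weight $p\beta_g/n$.

When $Z=z$ lies in one of the two cells of $o$, the sensor outputs $o$ with probability $w_o/(2\alpha f(z))$. On $Q_{ij}$ we have $f\ge e^{-C(1+h^2+j^2)}$. Choosing first $C_3$ and then $C_2$ large therefore makes these probabilities sum to at most $p$ for every $z$. We have $\mathbb P(W=o)=2w_o$, and given $W=o$ the vector $Z$ is uniform on the two cells.

**Routine reports:** With the remaining probability, the sensor outputs
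$$\big(h,\ j,\ i\bmod8,\ g\bmod2,\ \lfloor\theta/\delta_{hj}\rfloor\big),\qquad\delta_{hj}=\delta\beta_g\gamma_j/\alpha\le\delta.\tag{9}$$

### B. The Transmitter's Response

Fix any strategy $p(y|z)$. Let $\mathbb E_{ij}$ denote expectation when $Z$ is uniform on $Q_{ij}$ and $Y$ is generated by this strategy. Let $\ell_{ij}$ be the resulting density of $Y$ with respect to its actual law. Integrals below are taken against that law. Define
$$\varepsilon_{ij}=\mathbb E_{ij}\{(S-\mathbb E_{ij}\{S|Y\})^2\},\qquad d_{ij}=\int(\ell_{ij}-3\ell_{ij'})^+,\qquad\underline\ell_i=\min(\ell_{i,3},\ell_{i,-3}),$$
and
$$\Pi=\sum_{i,j}\beta_g\gamma_j(\varepsilon_{ij}+d_{ij})+\frac1n\sum_{(i,k)}\beta_g(k-i)\int\min(\underline\ell_i,\underline\ell_k),$$
where the last sum runs over cross audits. The quantity $\Pi$ is finite and measures the departure from the reference strategy. Let $J^*$ be the value of $\mathbb E\{q(\tilde Z);\text{audit}\}$ under the reference strategy.

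The next lemma shows that departures are costly on audits.

**Lemma 3.** *Every strategy satisfies*
$$\mathbb E\{q(\tilde Z);\text{audit}\}\ge J^*+\tfrac1{16}p\alpha\Pi+\mathbb E\{\tilde Z_1^2;\text{audit}\}-C\alpha^2.$$

*Proof.* Condition on a balance audit $(i,j)$. Then $S$ and $T$ are independent, and by (7) the conditional cost is
$$\alpha\big(\mathbb E\{\operatorname{Var}(S|Y)\}+\operatorname{Var}(\mathbb E\{T|Y\})-\operatorname{Var}T\big).$$
The first two terms vanish for the reference strategy. In general, the first is at least $\varepsilon_{ij}/2$. When $\ell_{ij}(Y)>3\ell_{ij'}(Y)$, the cell $Q_{ij}$ has posterior probability above $3/4$. Since $|j-j'|\ge3$, the conditional mean of $T$ then differs from its mean by at least $\frac34-\frac12=\frac14$. So the second term is at least $d_{ij}/32$.

This audit thus contributes at least $\alpha w_o(\varepsilon_{ij}+d_{ij})/16$ more than it contributes to $J^*$. On its two cells $Z_1$ varies by at most $\alpha(|j|+5)$. By (8), all balance audits together contribute at most $C\alpha^2$ to $\mathbb E\{\tilde Z_1^2\}$.

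Now take a cross audit $(i,k)$, and write $\ell=\ell_{i,-3}$ and $\ell'=\ell_{k,3}$. Decompose the posterior covariance according to the cell. The contribution to the cost consists of two within-cell terms, each at least $-w_o\alpha/12$, and the between-cell term
$$w_o\int\frac{\ell\ell'}{\ell+\ell'}\,q(\Delta),\qquad\Delta=\mathbb E_{k,3}\{Z|Y\}-\mathbb E_{i,-3}\{Z|Y\}.$$
The reference strategy attains both within-cell bounds and has $\ell\ell'=0$. By (7) and $8\le k-i<n$,
$$\Delta_2\ge4,\qquad\alpha(k-i)\le\Delta_1\le2\alpha n\le2.$$
Hence $q(\Delta)\ge2\alpha(k-i)+\Delta_1^2$. Since $\ell\ell'/(\ell+\ell')\ge\frac12\min(\underline\ell_i,\underline\ell_k)$, the first summand contributes at least $\alpha w_o(k-i)\int\min(\underline\ell_i,\underline\ell_k)$. The second contributes the between-cell part of $\mathbb E\{\tilde Z_1^2;W=o\}$, whose within-cell part is at most $2w_o\alpha^2$. Summing over all audits proves the lemma. □

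Next, we bound what a departure can earn on routine reports.

**Lemma 4.** *Every strategy satisfies*
$$\mathbb E\{q(\tilde Z);\text{routine}\}\ge\tfrac12\mathbb E\{\tilde Z_1^2;\text{routine}\}-C\kappa p\alpha\Pi-C\alpha^2.$$
*For the reference strategy, the left side is at most zero.*

*Proof.* Let $\tilde X,\tilde\theta$ be the estimation errors, so that $q(\tilde Z)=\tilde X^2+2\tilde X\tilde\theta$. If $Y=\tau$, then $\tilde X=-\frac{2\alpha}{1+\alpha}\tilde\theta$ by (7), and so $q(\tilde Z)\le0$.

For a general strategy we must bound the mean of the quadratic form $\frac12\tilde X^2+2\tilde X\tilde\theta$ from below. Condition on $Y$ and a routine report $W$, and decompose the covariance according to the group $g$.

Two distinct groups compatible with $W$ have the same parity, and $j$ is known. By (7), their conditional means of $X$ differ by at least $2\alpha n=4\delta$, while their conditional means of $\theta$ differ by at most $\delta$. The form is nonnegative on every such difference, so the between-group part is nonnegative.

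For any function $\hat\tau$ of $(Y,W,g)$, (7) shows that the within-group part is at least
$$2\operatorname{Cov}(X,\theta|Y,W,g)\ge-4\alpha\big(\delta_{hj}\,\mathbb E\{|\tau-\hat\tau|\mid Y,W,g\}+\delta^2\big).\tag{10}$$

Among the columns of group $g$ with the reported residue modulo 8, let $\hat\imath$ be the first column $k$ that maximizes $\underline\ell_k(Y)$. Take $\hat\tau=\hat\imath+\mathbb E_{\hat\imath j}\{S|Y\}$, using versions of these conditional means with values in $[0,1]$. On $Q_{ij}$,
$$|\tau-\hat\tau|\le|S-\mathbb E_{ij}\{S|Y\}|+2|i-\hat\imath|.$$
Both sides are nonnegative functions of $(Z,Y)$, so we may drop the restriction to routine reports. On $Q_{ij}$, the measure $\delta_{hj}\mu$ is at most $C\delta\beta_g\gamma_j$ times the uniform law. Therefore
$$\mathbb E\{\delta_{hj}|\tau-\hat\tau|;\text{routine}\}\le C\delta\sum_{i,j}\beta_g\gamma_j\Big(\sqrt{\varepsilon_{ij}}+\int|i-\hat\imath|\,\ell_{ij}\Big).\tag{11}$$

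To bound the integral, note that $(j')'=-j'$ and that, pointwise,
$$\ell_{ij}\le9\underline\ell_i+(\ell_{ij}-3\ell_{ij'})^++3(\ell_{ij'}-3\ell_{i,-j'})^+.$$
Since $|i-\hat\imath|\le n$, this gives
$$\int|i-\hat\imath|\,\ell_{ij}\le9\int|i-\hat\imath|\,\underline\ell_i+n(d_{ij}+3d_{ij'}).$$
By the choice of $\hat\imath$, we have $\underline\ell_i=\min(\underline\ell_i,\underline\ell_{\hat\imath})$. So, within each group and for each value of $Y$,
$$\sum_i|i-\hat\imath|\,\underline\ell_i\le\sum_{(i,k)}(k-i)\min(\underline\ell_i,\underline\ell_k).$$
We also have $\sum_j\gamma_j\le C\gamma_3=C\gamma_{-3}$ and $\sqrt{\varepsilon_{ij}}\le n\varepsilon_{ij}+1/n$. With (8), these estimates bound (11) by $C\delta(n\Pi+1/n)$.

Insert this bound into (10), and use $\delta n=\kappa p$ and $\delta^2\le\delta/n=\alpha/2$. □

We can now present the main result of this section.

**Theorem 6.** *For all sufficiently large $R$,*
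$$\tfrac14D_0\,e^{-4R}\le D^{SI}(R)\le CR^2e^{-4R}.$$
*The upper bound is achieved by a discrete sensor with $H(W)\le R$.*

*Proof.* The lower bound follows from (2) and $1-\sqrt{1-x}\ge x/2$.

Fix $\kappa$ so that $C\kappa\le1/16$ in Lemma 4. Adding Lemmas 3 and 4 gives
$$J\ge J^*+\tfrac12D_D-C\alpha^2\tag{12}$$
for every strategy, and hence on the closure of the attainable set. The reference strategy has $J\le J^*$. Every equilibrium therefore satisfies
$$D_D\le C\alpha^2\le C\delta^4\log^2n.$$

It remains to bound the entropy. The output $W$ is a function of the tuple (9) and of a variable $W'$ that equals the audit label on audits and a fixed symbol otherwise.

The integers $h,j,\lfloor\theta\rfloor$ have bounded second moments, and hence bounded entropy. Given them, the last entry of (9) takes at most $3/\delta_{hj}$ values. So the tuple has entropy at most $\log(1/\delta)+C$.

For an audit, $\log(1/w_o)\le C(\log n+h^2+j^2)$, with the term $j^2$ absent for cross audits. By (8), $H(W')\le1+Cp\log n\le C$.

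Thus $H(W)\le\log(1/\delta)+C$. Take the largest $n$ for which this bound is at most $R$. Then $\delta\le Ce^{-R}$ and $\log n\le R$. □

**Corollary 1.** *For all sufficiently small $R>0$ and all sufficiently large $R$, we have $D^{SI}(R)<D^{RSI}(R)$, and no jointly Gaussian sensor is optimal in the secret game.*

*Proof.* Compare Theorems 3 and 4 with Theorems 5 and 6. By Theorem 1, a jointly Gaussian sensor of rate at most $R$ has distortion at least $D^{RSI}(R)$ even when it is secret. □

**Remark 1.** *The guarantees of Theorems 5 and 6 persist if the sensor is applied independently to each letter of an i.i.d. source and the transmitter uses a block strategy. As in the converse of [6], the message together with $(W_s)_{s\ne t}$ is a valid single-letter message for letter $t$. Inequalities (6) and (12) are affine in $K$, so they hold for the average over the block. The comparison strategies remain available letter by letter.*

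## VI. DISCUSSION

The indifference to sharing found in [1] does not survive when the receiver chooses its SI. In the scalar, noiseless quadratic-Gaussian game, secrecy halves the exponent of the receiver's gain at low rates and doubles its distortion exponent at high rates. At both ends, a fixed sensor attains the exponent of the bound (2), which uses only the transmitter's option to ignore the sensor.

The four exponents are determined exactly, but two lower-order gaps remain: the factor $\log(1/R)$ in Theorem 4 and the factor $R^2$ in Theorem 6. We also do not know whether secrecy helps at every intermediate rate. Vector sources, sensors that act on whole blocks, and noisy channels are natural next cases.
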